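\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,float}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\floatstyle{boxed}
\newfloat{Protocol}{ht}{pro}

\newcommand{\E}{\mathbb{E}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\htheta}{\hat{\theta}}
\newcommand{\ic}{\mathrm{IC}}
\newcommand{\cc}{\mathrm{CC}}

\title{On the Direct-Sum Theorem for Distributed Statistical Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the direct-sum theorem of Garg, Ma and Nguyen for distributed estimation of a gaussian mean. It converts a $d$-dimensional protocol with information cost $C$ and squared loss $R$ into a one-dimensional protocol with cost at most $4C/d$ and loss at most $4R/d$. We show that, after a change of reduction borrowed from two-party information complexity, the theorem is a single instance of the chain rule. The proof contains no inequality and gives exactly $C/d$ and $R/d$, for every prior, for both interactive and simultaneous protocols. We also give a short independent proof of the theorem's main application, that $m$ machines need $\Omega(md)$ bits to attain the centralized rate. It allows interaction and uses no direct sum, truncation or imported one-dimensional bound.
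\end{abstract}

\section{Introduction}

When samples are spread over many machines, the accuracy of an estimate is limited by how much the machines can tell each other. Zhang, Duchi, Jordan and Wainwright~\cite{ZDJW13} proved minimax lower bounds in this setting. Garg, Ma and Nguyen~\cite{GMN14} then isolated the role of the dimension: their main theorem says that, up to constants, estimating $d$ independent means costs $d$ times as much information as estimating one. This paper asks:

\medskip
\textit{How little is needed to prove that the cost grows linearly with the dimension?}
\medskip

\noindent We give two arguments, neither of which depends on the other.
\begin{enumerate}
\item Direct sum: the main theorem of~\cite{GMN14}, with its factor $4$ improved to $1$, follows from one use of the chain rule. The whole proof is Section~\ref{sec:ds}.
\item Gaussian lower bound: the interactive and simultaneous tradeoffs that~\cite{GMN14} derive from their theorem both follow from one second-moment calculation, given in Section~\ref{sec:lb}.
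\end{enumerate}

\paragraph{Direct-Sum Theorem via the Chain Rule}
The reduction of~\cite{GMN14} places the real input in coordinate $i$, draws the other means publicly, and draws all the other samples privately. Their analysis, the simplest we know for this theorem, has four parts. One lemma adds up the losses of the $d$ resulting protocols. A second identifies their information costs as $I(X_i;Y\mid\theta)$, where $X_i$ is the data in coordinate $i$ and $Y$ is the transcript. A superadditivity inequality bounds the sum of these costs by $C$. Finally, Markov's inequality selects a coordinate that is good in both respects.

The last part can be avoided by making $i$ random, as the overview in~\cite{GMN14} already suggests. The third is tied to their reduction, since the sum of the costs need not equal $C$. For example, if $\theta\equiv0$ and $Y$ is the product of the signs of two coordinates of one sample, then the sum is $0$ and $C=1$.

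We therefore change the reduction and draw the samples in the coordinates \emph{before} $i$ publicly. Coordinate $i$ is then charged exactly the $i$th term of the chain rule for $C$, and there is nothing left to estimate. This device is not ours. It comes from two-party information complexity~\cite{BBCR13}, and our closest model is Theorem~3.17 of Braverman and Rao~\cite{BR11}. The embedding with public means is from~\cite{GMN14}, and builds on the conditional information cost of Bar-Yossef, Jayram, Kumar and Sivakumar~\cite{BJKS04}. Our contribution is the observation that the two together turn an already short proof into an identity.

\paragraph{Communication Lower Bound via Second Moments}
To bound communication, \cite{GMN14} combine their theorem with a one-dimensional bound from~\cite{ZDJW13}, which gives $\Omega(md/\log m)$ for interactive protocols. A separate argument, using a strong data processing inequality of Erkip and Cover~\cite{EC98}, gives $\Omega(md)$ for simultaneous ones. The order $\Omega(md)$ is now known for interactive protocols as well; see~\cite{BGMNW16,HOW18,BHO20,ACST20} for several approaches.

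The closest work is by Barnes and \"Ozg\"ur~\cite{BO21}. They split the Fisher information of the transcript among the machines, bound each part by a mutual information, and apply the van Trees inequality. We follow this outline and claim no new rate. Their middle step covers all sub-gaussian scores, and its proof passes to many independent copies and takes a limit. For gaussian data we replace it by Shannon's maximum-entropy bound, used once on the noise of all machines together. Related entropy and covariance arguments appear in work on the gaussian CEO problem~\cite{Oohama98,WCW10}. Our last step is the integration by parts behind the weighted van Trees inequality of Gill and Levit~\cite{GL95} (see also~\cite{Young26}), which we carry out in full.

\section{Problem Setup, Notations and Preliminaries}

\noindent{\bf Data: }
Let $\calV$ be a prior on $\mathbb{R}$ and let $\theta\sim\calV^d$. Given $\theta$, the samples $X^{(j,k)}\sim\calN(\theta,\sigma^2I_d)$, for $j\in[m]$ and $k\in[n]$, are independent. Machine $j$ holds $X^{(j,1)},\dots,X^{(j,n)}$. We write $X$ for all the samples and call $X_i=(X_i^{(j,k)})_{j,k}$ the $i$th \emph{column}. Also $X_{<i}=(X_1,\dots,X_{i-1})$, and $\theta_{-i}$ is $\theta$ with its $i$th entry deleted.

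\medskip
\noindent{\bf Protocols: }
We use the blackboard model of~\cite{GMN14}. There are public coins $U$, and each machine has private coins. These sources are independent of one another and of $(\theta,X)$. The board and $U$ determine whether the protocol has ended and, if not, who writes the next bit. That bit is a function of the board, $U$, and the writer's samples and private coins. The protocol ends almost surely, leaving a transcript $Y$, and the estimate is $\htheta=\htheta(Y)$. (The proofs are the same if the estimator may also read $U$.) A protocol is \emph{simultaneous} if each machine writes one message, which does not depend on the other messages.

\medskip
\noindent{\bf Information and Communication Cost: }
Information is measured in bits. The two costs are
\[
\ic(\Pi)=I(X;Y\mid\theta,U),\qquad \cc(\Pi)=\sup_{\theta\in[-1,1]^d}\E_\theta|Y|.
\]
For fixed $U$ the possible transcripts are prefix-free. Hence, for every prior on $[-1,1]$,
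\begin{equation}\label{eq:iccc}
\ic(\Pi)\le H(Y\mid U)\le\E|Y|\le\cc(\Pi).
\end{equation}

\noindent{\bf Standard Facts: }
The direct-sum proof uses only the chain rule~\cite{CT06},
\begin{equation}\label{eq:chain}
I(X;Y\mid\theta,U)=\sum_{i=1}^d I(X_i;Y\mid\theta,U,X_{<i}).
\end{equation}
Besides basic properties of entropy, the lower bound uses the maximum-entropy property of gaussians~\cite{CT06}: a random vector $Z\in\mathbb{R}^N$ has differential entropy $h(Z)\le\frac N2\log_2(2\pi e\,\E\|Z\|^2/N)$, with equality if $Z$ is standard gaussian.

\section{Main Results}

\subsection{Exact Direct Sum}

\begin{definition}[\cite{GMN14}]
A pair $(\Pi,\htheta)$ \emph{solves $T(d,m,n,\sigma^2,\calV^d)$ with information cost $C$ and squared loss $R$} if, in the experiment above, $\ic(\Pi)=C$ and $\E\|\htheta(Y)-\theta\|^2=R$.
\end{definition}

\begin{theorem}[Direct-Sum]\label{thm:ds}
Let $\calV$ be any prior. From a pair $(\Pi,\htheta)$ solving $T(d,m,n,\sigma^2,\calV^d)$ with information cost $C$ and squared loss $R$, one can construct a pair $(\Pi',\htheta')$ solving $T(1,m,n,\sigma^2,\calV)$ with information cost exactly $C/d$ and squared loss exactly $R/d$. The construction takes simultaneous protocols to simultaneous protocols.
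\end{theorem}

This contains Theorem~3.1 of~\cite{GMN14}, which has the bounds $4C/d$ and $4R/d$.

\begin{remark}
Conversely, running a one-dimensional protocol on each column, with independent coins and separators between the transcripts, multiplies both cost and loss by $d$. Indeed, both quantities add over independent experiments. So the set of attainable pairs $(C,R)$ in dimension $d$ is precisely $d$ times the set in dimension one.
\end{remark}

\subsection{Lower bound for interactive protocols}

For $\varepsilon>0$, let $\calV_\varepsilon$ have density $v(t)\propto(1-t^2)^{\varepsilon/2-1}$ on $(-1,1)$. The uniform prior $\calV_2$ already gives the tradeoff between loss and communication. Small values of $\varepsilon$ are needed only when $\sigma^2$ is comparable to $mn$.

\begin{theorem}\label{thm:lb}
Every pair solving $T(d,m,n,\sigma^2,\calV_\varepsilon^d)$ with information cost $C$ and squared loss $R$ satisfies
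\[
\frac{d^2}{R}\le(1+\varepsilon)\,d+\Bigl(1+\frac1\varepsilon\Bigr)^2\,\frac{nC\ln4}{\sigma^2}.
\]
\end{theorem}

\begin{corollary}\label{cor:lb}
If a protocol, interactive or not, has communication cost $B$ and squared loss at most $R$ at every $\theta\in[-1,1]^d$, then
\[
R\ge\frac17\min\Bigl\{\frac{d^2\sigma^2}{nB},\,d\Bigr\}.
\]
If moreover $R\le d\sigma^2/(mn)$ and $\sigma^2\le(1-\eta)mn$ for some $\eta\in(0,1)$, then $B\ge\eta^4md/6$.
\end{corollary}

\begin{remark}
The first bound implies the tradeoffs in both Corollary~3.1 and Theorem~3.4 of~\cite{GMN14}. Their consequences for $B$ are stated there for all $\sigma^2\le mn$, but some margin $\eta$ is needed. At $\sigma^2=mn$, the estimate $0$ has loss at most $d=d\sigma^2/(mn)$ and uses no communication.
\end{remark}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:ds}}\label{sec:ds}

\begin{Protocol}[H]
\textbf{Inputs}: Each machine holds $n$ real gaussian samples of variance $\sigma^2$, whose common unknown mean is drawn from $\calV$.
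\begin{enumerate}
\item \emph{Publicly} draw a uniform index $J\in[d]$, the coins $U$ of $\Pi$, and independent means $\theta_i\sim\calV$ for $i\ne J$.
\item Fill each column $i<J$ \emph{publicly} with independent $\calN(\theta_i,\sigma^2)$ entries. Use the inputs as column $J$. In each column $i>J$, every machine draws its own $n$ entries \emph{privately} and independently from $\calN(\theta_i,\sigma^2)$.
\item Machine 1 writes $J$ in $\lceil\log_2d\rceil$ bits. The machines run $\Pi$ on the resulting data $X$ and produce $Y$.
\end{enumerate}
\textbf{Output}: $\htheta'(J,Y)=\htheta(Y)_J$.
\caption{The one-dimensional protocol $\Pi'$}\label{pro:ds}
\end{Protocol}

Take $\Pi'$ to be Protocol~\ref{pro:ds}. Its public coins $(J,U,\theta_{-J},X_{<J})$ are drawn independently of the inputs and their mean. If $\Pi$ is simultaneous, so is $\Pi'$: the index, which every machine already knows, is just a prefix of machine 1's message.

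Denote the unknown mean by $\theta_J$. Given any value of $J$, the $d$ pairs $(\theta_i,X_i)$ are independent, and each consists of a mean drawn from $\calV$ and $mn$ samples with that mean. Thus $(\theta,X,U,Y)$ is distributed as in a run of $\Pi$ and is independent of $J$. The loss of $\Pi'$ is therefore
\[
\E\bigl(\htheta(Y)_J-\theta_J\bigr)^2=\frac1d\sum_{i=1}^d\E\bigl(\htheta(Y)_i-\theta_i\bigr)^2=\frac Rd.
\]
The unknown mean and the public coins together make up $(J,\theta,U,X_{<J})$. So, by~\eqref{eq:chain},
\[
\ic(\Pi')=I(X_J;J,Y\mid J,\theta,U,X_{<J})=\frac1d\sum_{i=1}^dI(X_i;Y\mid\theta,U,X_{<i})=\frac Cd.
\]
This proves the theorem.\qed

\subsection{Proof of Theorem~\ref{thm:lb} and Corollary~\ref{cor:lb}}\label{sec:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We may assume that $C$ and $R$ are finite. Put $W=(\theta,U,Y)$ and
\[
G_j=\frac1{\sigma\sqrt n}\sum_{k=1}^n\bigl(X^{(j,k)}-\theta\bigr),\qquad A_j=\E[G_j\mid W].
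\]
The vector $G=(G_1,\dots,G_m)$ is standard gaussian in dimension $N=md$ and is independent of $(\theta,U)$. Write $A=(A_1,\dots,A_m)$, so that $\E\|G-A\|^2=N-\E\|A\|^2$.

\medskip
\noindent\emph{Step 1: the conditional mean of the noise is small.}
Since $G$ is a function of $(X,\theta)$, we have $C\ge I(G;Y\mid\theta,U)=I(G;W)$. Also $h(G\mid W)=h(G-A\mid W)\le h(G-A)$. The maximum-entropy property now gives
\begin{equation}\label{eq:maxent}
C\ge h(G)-h(G-A)\ge-\frac N2\log_2\Bigl(1-\frac{\E\|A\|^2}{N}\Bigr)\ge\frac{\E\|A\|^2}{\ln4}.
\end{equation}

\noindent\emph{Step 2: the machines contribute orthogonally.}
Fix $\theta$ and $U$. A transcript $y$ occurs exactly when each machine, shown the relevant prefixes of $y$, writes the bits that $y$ assigns to it. This is one condition per machine, involving only that machine's samples and private coins (the usual rectangle property~\cite{BJKS04}). Conditioning independent variables on a product event leaves them independent, so $G_1,\dots,G_m$ are independent given $W$. For $j\ne l$ it follows that
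\[
\E\langle A_j,A_l\rangle=\E\bigl[\E[\langle G_j,G_l\rangle\mid W]\bigr]=\E\langle G_j,G_l\rangle=0.
\]
Let $S=\frac{\sqrt n}{\sigma}\sum_jG_j$ and $\bar S=\E[S\mid W]$. By orthogonality and~\eqref{eq:maxent},
\begin{equation}\label{eq:score}
\E\|\bar S\|^2=\frac n{\sigma^2}\,\E\|A\|^2\le\frac{nC\ln4}{\sigma^2}.
\end{equation}

\noindent\emph{Step 3: integration by parts.}
The function $(1-t^2)v(t)$ tends to $0$ at $\pm1$ and has the integrable derivative $-\varepsilon tv(t)$. Hence every $f\in C^1[-1,1]$ satisfies
\begin{equation}\label{eq:parts}
\int_{-1}^1\bigl[(1-t^2)f'(t)-\varepsilon tf(t)\bigr]v(t)\,dt=0.
\end{equation}
Taking $f(t)=t$ shows that $\E\theta_i^2=1/(1+\varepsilon)$.

Let $p_\theta(x)$ be the density of $X$ given $\theta$, and note that $\partial p_\theta/\partial\theta_i=S_i\,p_\theta$. Fix $x$, $\theta_{-i}$ and all the coins. This fixes $\htheta$, so we may apply~\eqref{eq:parts} to $f(\theta_i)=(\htheta_i-\theta_i)p_\theta(x)$. Integrating over the fixed variables gives
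\[
\E\Bigl[(\htheta_i-\theta_i)\bigl((1-\theta_i^2)S_i-\varepsilon\theta_i\bigr)\Bigr]=\E[1-\theta_i^2]=\frac{\varepsilon}{1+\varepsilon}.
\]
Fubini's theorem applies because both factors on the left are square integrable. As $\htheta$ and $\theta$ are functions of $W$, we may replace $S_i$ by $\bar S_i$. Summing over $i$ and using Cauchy--Schwarz,
\[
\Bigl(\frac{d\varepsilon}{1+\varepsilon}\Bigr)^2\le R\sum_{i=1}^d\E\bigl((1-\theta_i^2)\bar S_i-\varepsilon\theta_i\bigr)^2\le R\Bigl(\E\|\bar S\|^2+\frac{d\varepsilon^2}{1+\varepsilon}\Bigr).
\]
The cross terms vanish because $\E[\bar S\mid\theta]=\E[S\mid\theta]=0$. Substituting~\eqref{eq:score} and multiplying by $(1+1/\varepsilon)^2/R$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lb}]
Under each prior $\calV_\varepsilon^d$ the loss is at most $R$, and the information cost is at most $B$ by~\eqref{eq:iccc}. With $\varepsilon=2$, Theorem~\ref{thm:lb} gives
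\[
\frac{d^2}R\le3d+\frac{9\ln4}{4}\cdot\frac{nB}{\sigma^2}\le7\max\Bigl\{d,\frac{nB}{\sigma^2}\Bigr\},
\]
which is the first claim. For the second, take $\varepsilon=\eta$ and multiply the bound of the theorem by $\sigma^2/n$:
\[
md\le(1+\eta)\frac{d\sigma^2}{n}+\Bigl(1+\frac1\eta\Bigr)^2B\ln4\le(1-\eta^2)\,md+\frac{6B}{\eta^2}.
\]
Thus $B\ge\eta^4md/6$.
\end{proof}

\section{Conclusion}

Once the earlier columns are made public, the direct-sum theorem of Garg, Ma and Nguyen reduces to the chain rule and holds with no loss in the constants. That proof uses no property of the gaussian distribution, so it applies to any model with independent, identically distributed columns $(\theta_i,X_i)$, conditionally independent samples, and a loss that adds over coordinates. For gaussian data, the $\Omega(md)$ bound can also be reached without reducing the dimension, from maximum entropy, orthogonality and one integration by parts.

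\end{document}
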